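# How Much Imbalance Can a Loss Function Correct? A Sharp Threshold for Interpolating Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common remedy for class imbalance is to tune the training loss of a model that fits all of its training labels. We determine when this can succeed for binary classification with the Laplace kernel or the two-layer ReLU neural tangent kernel. We allow general class densities on a bounded domain in $\mathbb R^d$, subject to standard regularity and a bounded likelihood ratio, and a minority fraction $\pi_1\ge d^{-O(1)}$. The Poisson sample size tends to infinity first, and then $d$ does. The outcome is governed by $\theta=\lim d\pi_1$. If $\theta=0$, every monotone convex loss whose kernel-regularized minimizer fits the labels has the balanced error of random guessing. If $0<\theta<\infty$, all such losses obey an explicit ceiling on minority recall. The ceiling is sharp, and it excludes Bayes optimality unless the classes become indistinguishable. If $\theta=\infty$, the parametric cross-entropy attains the Bayes balanced error. For that family we also obtain the limiting errors uniformly over its hyperparameters. Undersampling attains the Bayes balanced error in all three regimes.

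## 1 Introduction

Class weights lose their effect once a model fits its training data [5]. This observation led to losses that adjust logits and margins [2, 3, 4], and to losses with heavier tails [6]. AutoBalance, by Li, Zhang, Thrampoulidis, Chen and Oymak [1], searches for the loss automatically on validation data. Under a stability assumption, its guarantee says that the selected loss is almost as good as the best one in the search space. That leaves a basic question open:

> *How good is the best loss, when the model fits every training label?*

The sharp answers known to us concern linear classifiers and Gaussian mixtures [2, 7, 8], where the scarcity of minority examples is part of the difficulty. We study two standard nonparametric models and give them unlimited data from both classes. A barrier remains, and it is located where the imbalance ratio is comparable to the input dimension.

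**Contributions.** Our results concern the two kernels, the distributions and the iterated limit specified in Section 1.1.

- We prove a sharp ceiling on minority recall for all monotone convex losses that fit the labels (Theorem 1). The loss and regularization strength may be chosen with full knowledge of the distribution. When $d\pi_1\to0$, the ceiling is zero.
- We find the limiting errors of the binary parametric cross-entropy (Theorem 2). The result is uniform over the hyperparameters, so it covers every data-dependent tuning rule. It uses no Gaussian model for the inputs or the kernel features.
- We deduce that, for distinguishable classes, these interpolating designs can reach the Bayes balanced error if and only if $d\pi_1\to\infty$. Discarding majority examples removes the restriction (Section 3).

### 1.1 Problem Setup for Class Imbalance

The minority class has label $1$ and the majority class has label $0$. Their priors are $\pi_y$ and their densities are $p_y$. Put $r=p_1/p_0$ and $\eta(x)=\mathbb P(y=1\mid x)$. The training set consists of a Poisson number of i.i.d. examples, with mean $N$.

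**Assumption 1.** For each $d$, both densities live on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. They are continuous almost everywhere and lie between positive constants, which may depend on $d$. For constants $A,M$ independent of $d$,
$$1/M\le r\le M,\qquad d^{-A}\le\pi_1\le 1/2 .$$
As $d\to\infty$, we have $d\pi_1\to\theta\in[0,\infty]$, and the law of $r(x)$ under $p_0$ converges to that of a variable $R$.

The last two conditions always hold along a subsequence.

A score $f$ predicts the minority where $f>0$. Writing $P_y$ for the law with density $p_y$, its balanced error and the limiting Bayes balanced error are
$$\mathcal E_{\rm bal}(f)=\tfrac12P_0(f>0)+\tfrac12P_1(f\le0),\qquad \mathcal E^\star=\tfrac12-\tfrac12\mathbb E(R-1)_+ .$$
We say that $f$ *interpolates* if $f\ge0$ at all minority training points and $f\le0$ at all majority training points.

**Models.** Let $\mathcal H$ be the reproducing kernel Hilbert space of either of two kernels. The first is the Laplace kernel, with a bandwidth independent of $N$. The second is the two-layer ReLU neural tangent kernel (NTK) applied to $(x,1)$ [18].

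**Losses.** A loss is *admissible* if $\ell_0,\ell_1:\mathbb R\to(-\infty,\infty]$ are proper, closed and convex, with $\ell_0$ nondecreasing and $\ell_1$ nonincreasing. It produces
$$f_\ell=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|_{\mathcal H}^2+\sum_i\ell_{y_i}(f(x_i)).$$
The regularization strength is absorbed into $\ell$.

The binary parametric cross-entropy of [1, 2] is $w_y\log(1+e^{l_y-\Delta_y(2y-1)f(x)})$, with $w_y,\Delta_y>0$. By [2, Theorem 1], its norm-constrained minimizers converge in direction, as the constraint is removed, to
$$f_\delta=\arg\min\|f\|_{\mathcal H}\quad\text{subject to}\quad f(x_i)\ge1-\delta\ \ (y_i=1),\qquad f(x_i)\le-\delta\ \ (y_i=0),$$
where $\delta=\Delta_1/(\Delta_0+\Delta_1)$. We take $f_\delta$ as the fully trained classifier for this family.

**Limits.** We write $X\to0$, or $X=o_P(1)$, if $\lim_{d\to\infty}\limsup_{N\to\infty}\mathbb P(|X|>\gamma)=0$ for every $\gamma>0$. The notation $O_P$ uses the same order of limits.

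## 2 Main Results: Limits of Loss Design and Exact Errors

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $\Psi(z)=\mathbb E(z+\xi)_+=\varphi(z)+z\Phi(z)$. For $t>0$, define $z(t)$ and $\sigma(t)$ by
$$\frac{\Psi(z(t))^2}{\Phi(z(t))}=t,\qquad \sigma(t)=\frac{\Psi(z(t))}{\Phi(z(t))}.$$
Log-concavity of $\Psi$ gives $\Phi^2\ge\varphi\Psi$, so $\Psi^2/\Phi$ increases strictly from $0$ to $\infty$. Hence $z(t)$ is well defined. Set $z(0)=-\infty$.

### 2.1 A Ceiling for All Admissible Losses

**Theorem 1 (Recall ceiling).** *Suppose Assumption 1 holds with $\theta<\infty$. Let $\ell$ be an admissible loss. It may depend on $d$, $N$ and the distribution, but not on the sample. For every continuous $h\ge0$, on the event that $f_\ell$ interpolates,*
$$\int h(r)\,\mathbf 1\{f_\ell>0\}\,dP_0\le\mathbb E\big[h(R)\,\Phi(z(\theta R))\big]+o_P(1).$$
*In particular, on that event,*
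$$P_1(f_\ell>0)\le\mathbb E\big[R\,\Phi(z(\theta R))\big]+o_P(1),$$
$$\mathcal E_{\rm bal}(f_\ell)\ge\mathcal E^\star+\tfrac12\mathbb E\big[(R-1)_+\Phi(-z(\theta R))\big]-o_P(1).$$

**Interpretation.** Where the local minority odds are $t/d$, the classifier can assign at most a fraction $\Phi(z(t))$ of test points to the minority. For $t\approx0.044,\ 0.32,\ 1.4$ and $4.1$, this fraction is about $0.16,\ 0.50,\ 0.84$ and $0.98$. No class weight, margin or tail shape raises it.

### 2.2 The Parametric Cross-Entropy

**Theorem 2 (Limiting errors).** *Under Assumption 1, the following hold for $y\in\{0,1\}$, uniformly over $\delta\in(0,1)$.*

1. *If $\theta=0$, then $P_y(f_\delta>0)\to0$.*
2. *If $0<\theta<\infty$, then*
$$P_y(f_\delta>0)-\mathbb E\Big[R^y\,\Phi\Big(z(\theta R)-\frac{d\delta}{\sigma(\theta R)}\Big)\Big]\to0 .$$
3. *If $\theta=\infty$, then $P_y(|f_\delta+\delta-\eta|>\gamma\eta)\to0$ for every $\gamma>0$.*

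Taking $d\delta\to0$ shows that the recall ceiling of Theorem 1 is attained.

**Why does the dimension matter?** High frequencies fit the individual labels. The remaining frequencies estimate the local minority frequency, and effectively average over about $d$ examples. The signal therefore has size $\pi_1$, while the noise has size at least about $\sqrt{\pi_1/d}$. Collecting more data changes neither quantity. The proofs make this precise by constructing a near-minimizer whose error is small compared with the noise.

## 3 Consequences for Imbalanced Classes

**Corollary 1 (The threshold).** *Suppose Assumption 1 holds and $\mathbb P(R\ne1)>0$. Some admissible losses, chosen independently of the sample, interpolate with probability tending to one and achieve $\mathcal E_{\rm bal}\to\mathcal E^\star$ if and only if $\theta=\infty$. If $\theta=0$, all such interpolating losses have $\mathcal E_{\rm bal}\to1/2$. Moreover,*
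$$\inf_\delta\mathcal E_{\rm bal}(f_\delta)\to\begin{cases}\frac12,&\theta=0,\\[2pt] \frac12-\frac12\sup_{b\ge0}\mathbb E\big[(R-1)\Phi\big(z(\theta R)-b/\sigma(\theta R)\big)\big],&0<\theta<\infty,\\[2pt] \mathcal E^\star,&\theta=\infty .\end{cases}$$

*Proof.* Since $\mathbb ER=1$, the gap in Theorem 1 is positive for finite $\theta$. If $\theta=0$, both $P_y(f_\ell>0)$ vanish. If $\theta=\infty$, take $\delta=\pi_1$ in Theorem 2 and note that $\eta>\pi_1$ exactly when $r>1$. This $f_\delta$ comes from an admissible loss with values in $\{0,\infty\}$. The display follows from the uniformity in Theorem 2. ∎

**Corollary 2 (Undersampling).** *Under Assumption 1, retain each majority example with probability $\pi_1/\pi_0$, and fully train with plain cross-entropy. Then $\mathcal E_{\rm bal}\to\mathcal E^\star$ for every $\theta$.*

*Proof.* The retained data form a Poisson sample with equal priors. Apply Theorem 2(3) with $\delta=1/2$. ∎

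Thus, when $d\pi_1\to0$, deleting data takes the same interpolating model from chance level to Bayes optimality.

## 4 Related Work

**Loss design.** Kini et al. [2] identified the implicit bias of the parametric loss and computed its errors for Gaussian mixtures. For linear models with an intercept, they also related margin adjustment to a threshold shift. Mor and Carmon [7] derived inverse-frequency margins in an analytical approximation for such mixtures. Lyu, Zhou and Zhong [8] obtained rectified Gaussian laws for training logits, and phase transitions driven by signal strength. Wang et al. [6] showed that polynomial tails restore the effect of class weights. Theorem 1 treats all monotone convex losses together, and its obstruction persists with unlimited minority data.

**Undersampling.** Sagawa et al. [9] found that subsampling can outperform reweighting in overparameterized models. Chatterji et al. [10] proved that undersampling is minimax optimal in nonparametric settings. Corollaries 1 and 2 give a setting where keeping the extra majority data destroys the accuracy.

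**Kernel interpolation.** Laplace and Sobolev interpolation are inconsistent for regression in fixed dimension [11, 12]. Mallinar et al. [13] predicted an excess squared error of order $1/d$ from a nonrigorous spectral approximation. Belkin et al. [14] proved a blessing of dimensionality for simplicial interpolation.

**Proof ideas.** The view of high frequencies as an implicit ridge comes from work on benign overfitting [15]. Its link with the squared hinge loss appears in [16]. Our proximal leave-one-out construction follows the pattern of [17], and bump functions are used as in [11].

## 5 Conclusions and Future Directions

In our setting, loss design fully corrects an imbalance ratio $o(d)$ and is no better than guessing when the ratio is much larger than $d$. Beyond the threshold, a search over admissible losses must also change the data or give up fitting every label.

**Limitations.** We treat two overlapping classes, two fixed kernels and at most polynomial imbalance. We give no bound on the sample size needed to approach the limit. Feature learning, multiple classes and group constraints remain open. So does the best balanced error over all admissible losses when $0<\theta<\infty$.

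---

## A Scalar Equations

**Conventions.** The symbol $\lesssim$ hides constants depending only on $A$ and $M$. Throughout, $d$ is large and the sample size is large given $d$. Set
$$\Lambda=d^{A+3},\qquad\varepsilon=\Lambda^{-6},\qquad T=\Lambda^{20}.$$
*Exponentially small* means at most $\Lambda^Ce^{-cd}$. Let $\kappa\in[d^{-A-1},2M]$ denote the local odds, and put $\kappa_0=1$, $\kappa_1=\kappa$.

We redefine $\ell_0=\infty$ on $(0,\infty)$ and $\ell_1=\infty$ on $(-\infty,0)$. This does not change $f_\ell$ on the event that it interpolates. Put
$$q_y(t)=\arg\min_u\big\{\ell_y(u)+\tfrac12(u-t)^2\big\}-t .$$
Each $q_y$ is nonincreasing and 1-Lipschitz, and
$$q_0(t)\le-t_+,\qquad q_1(t)\ge(-t)_+,\qquad -q_y(t)\in\partial\ell_y(t+q_y(t)).\tag{1}$$
If $q_0(0)=q_1(0)=0$, then $f_\ell=0$ and Theorem 1 is trivial. We exclude this case.

**Lemma 1.** *There are $m\in\mathbb R$ and $s>0$ such that the quantities*
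$$\Gamma=m+s\xi,\quad c_y=\mathbb Eq_y(\Gamma),\quad a=-\sum_y\kappa_y\mathbb Eq_y'(\Gamma),\quad v=\sum_y\kappa_yc_y^2$$
*satisfy $c_1>0$ and*
$$c_0+\kappa c_1=0,\qquad as^2=v/d.\tag{2}$$
*Rescale scores and losses so that $c_1=1$. Then $|m|,s,a,|q_y(0)|\lesssim1$ and $a,s^2\ge1/\Lambda$. If $\Psi(z_*)=\kappa/s$, then*
$$a\le\Phi(z_*)+\kappa,\qquad\Psi(z_*)^2\le d\kappa a,\qquad a\lesssim d\kappa\log d.\tag{3}$$

*Proof.* For each $s>0$, the quantity $c_0+\kappa c_1$ decreases strictly from $\infty$ to $-\infty$ in $m$. So it has a unique zero $m(s)$, which is continuous in $s$. At this zero, (1) gives
$$\mathbb E|\Gamma|\le(1+\kappa)c_1,\qquad |q_y(0)|\le|c_y|+\mathbb E|\Gamma|\lesssim c_1 .$$
Hence $v=\kappa(1+\kappa)c_1^2$ stays away from zero, and $as^2<v/d$ for small $s$.

Next, $(q_y(t)-q_y(0))^2\le-t(q_y(t)-q_y(0))$. Gaussian integration by parts therefore gives
$$as^2\ge\sum_y\kappa_y(c_y-q_y(0))^2-|m|\sum_y\kappa_y|q_y(0)|=v-O(c_1).$$
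As $s\to\infty$ we have $c_1\to\infty$, so eventually $as^2>v/d$. Continuity yields (2).

The rescaling replaces $f$ by $f/c_1$ and $\ell_y(u)$ by $\ell_y(c_1u)/c_1^2$. The size bounds then follow from the first display, (2) and $a\le1+\kappa$.

For (3), let $\psi(t)=-q_0(m+st)/s\ge0$, so that $0\le\psi'\le1$. Define $z_0$ by $\int\psi'\varphi=\Phi(z_0)$. The ratio $\Phi(-t)/\varphi(t)$ decreases, so
$$\kappa/s=\mathbb E\psi(\xi)\ge\int\psi'(t)\Phi(-t)\,dt\ge\int_{-z_0}^\infty\Phi(-t)\,dt=\Psi(z_0).$$
Thus $z_0\le z_*$, which proves the first inequality. The second follows from (2).

For the third, if $\Phi(z_*)\le\kappa$ then $a\le2\kappa$. Otherwise $z_*\ge-C\sqrt{\log d}$, and $a\le2\Phi(z_*)\lesssim\sqrt{\log d}\,\Psi(z_*)$. Now apply the second inequality. ∎

The *hard-margin loss* imposes $u\ge1$ on the minority and $u\le0$ on the majority. Here $q_0(t)=-t_+$ and $q_1(t)=(1-t)_+$.

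**Lemma 2.** *For the hard-margin loss, before rescaling, suppose $d\kappa\to\vartheta>0$. If $\vartheta<\infty$, then $m/s\to z(\vartheta)$ and $ds\to\sigma(\vartheta)$. If $\vartheta=\infty$, then $s=o(m)$ and $m\sim\kappa/(1+\kappa)$.*

*Proof.* With $z=m/s$, the equations (2) read
$$s\Psi(z)=\kappa c_1,\qquad \Psi(z)^2=\frac{d\kappa}{1+\kappa}\big(\Phi(z)+\kappa\,\mathbb P(\Gamma<1)\big).$$
If $\vartheta<\infty$, then $z$ is bounded below and $\kappa\to0$, so $z\to z(\vartheta)$. It follows that $\mathbb E|\Gamma|=O(\kappa c_1)$, then $c_1\to1$, and then $ds\to\sigma(\vartheta)$. If $\vartheta=\infty$, then $z\to\infty$. Hence $m\sim\kappa c_1$ and $c_1=(1-m)_++o(c_1)$, which gives the claim. ∎

## B Two Tools

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with characters $e_k$ and volume $|\cdot|$. Let $\omega_d$ be the volume of the unit ball, and let $n$ be the intensity of majority points. Define
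$$\alpha=1+1/d,\qquad t_k=d\omega_d|k|^d/n,\qquad \mathcal J(f)=\sum_kt_k^\alpha|\hat f_k|^2 .$$
We also write $\mathcal J(\cdot,\cdot)$ for the bilinear form. As $n\to\infty$, sums over $k$ become integrals against $(n/d)\,dt$. For example, $\sum_{t_k>\tau}t_k^{-\alpha}\sim n\tau^{-1/d}$.

**Lemma 3 (Correcting point values).** *Put $\rho=(n\omega_d)^{-1/d}$. For distinct points $x_i$, let $\rho_i=\min\{\rho/4,\frac12\min_{j\ne i}|x_i-x_j|\}$. Then $g=\sum_i\beta_i(1-|x-x_i|^2/\rho_i^2)_+^d$ satisfies $g(x_i)=\beta_i$ and*
$$\mathcal J(g)\lesssim\frac{\sqrt d}{n}\sum_i\beta_i^2(\rho/\rho_i)^2,\qquad\|g\|_2^2\le\frac{4^{-d}}n\sum_i\beta_i^2 .$$

*Proof.* Let $I_j$ be the squared homogeneous Sobolev norm of order $(d+j)/2$ of $(1-|x|^2)_+^d$, for $j=0,1,2$. Put $\mu=3d/2$ and $\lambda=d+1-j$. The Fourier transform of this bump and the Weber–Schafheitlin integral [22] give
$$I_j=d\omega_d4^d(d!)^2\int_0^\infty J_\mu(t)^2t^{-\lambda}dt=d\omega_d4^d(d!)^2\,\frac{\Gamma(\lambda)\,\Gamma(\mu+\frac{1-\lambda}2)}{2^\lambda\,\Gamma(\frac{1+\lambda}2)^2\,\Gamma(\mu+\frac{1+\lambda}2)},$$
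where $\Gamma(\cdot)$ is the gamma function. Stirling's formula yields $I_j\asymp d^{j+1/2}\omega_d(d/e)^d$.

The bumps have disjoint supports, so their squared norms of integer order add. For odd $d$, the squared norm of $g$ of order $(d+1)/2$ is $I_1\sum\beta_i^2/\rho_i$. For even $d$, Cauchy–Schwarz between the two adjacent integer orders bounds it by
$$\Big(I_0\sum\beta_i^2\Big)^{1/2}\Big(I_2\sum\beta_i^2/\rho_i^2\Big)^{1/2}.$$
Both expressions are $\lesssim I_1\sum\beta_i^2\rho/\rho_i^2$. Multiply by $(d\omega_d/n)^\alpha(2\pi)^{-d-1}$ and use $d\omega_d^2\asymp(2\pi e/d)^d$. The $L^2$ bound follows from the volumes of the supports. ∎

The next lemma controls very low frequencies, which the norm barely penalizes. Let $P$ be a probability measure and $\|\cdot\|$ a Hilbert norm on functions. Suppose that for each $k>0$ there is an orthogonal projection $\Pi_k$ of $L^2(P)$, equal to zero for small $k$, such that for all $x$
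$$\Pi_k(x,x)\le k,\qquad |f(x)-\Pi_kf(x)|^2\le B(k)\|f\|^2 .$$
Let $Y_0,Y_1$ be independent Poisson processes with intensities at least $\lambda P$. For a linear functional $L$, define
$$[L]=\sup\{|L(f)|:\ \|f\|\le1,\ f\le0\text{ on }Y_0,\ f\ge0\text{ on }Y_1\}.$$

**Lemma 4 (Using the sign constraints).** *Put $k_j=\lambda2^{-j}/8$ and $\chi_\lambda=\sum_{j\ge1}2^{-j}\sqrt{B(k_j)/\lambda}$.*

*(a) For fixed $\nu\in L^2(P)$, we have $\mathbb E[\langle\nu,\cdot\rangle]\lesssim\chi_\lambda\|\nu\|_2$.*

*(b) For an independent Poisson process $Y$ of intensity at most $\lambda'P$, we have $\mathbb E[\sum_{x\in Y}\delta_x]\lesssim\chi_\lambda(\lambda'+\sqrt{\lambda\lambda'})$.*

*Proof.* Extract independent batches $Y_{y,j}$ of intensity $2^{-j}\lambda P$. Starting from $\nu_0=\nu$, set
$$\mu_j=\frac{2^j}\lambda\Big(\sum_{x\in Y_{1,j}}(\nu_{j-1})_+(x)\,\delta_x-\sum_{x\in Y_{0,j}}(-\nu_{j-1})_+(x)\,\delta_x\Big),\qquad\nu_j=\Pi_{k_j}(\nu_{j-1}P-\mu_j).$$
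Given earlier batches, $\mu_j$ has mean $\nu_{j-1}P$. The variance formula for Poisson sums gives $\mathbb E\|\nu_j\|_2^2\le8^{-j}\|\nu\|_2^2$.

Let $\Xi_j$ be the dual norm of $f\mapsto(\nu_{j-1}P-\mu_j)(f-\Pi_{k_j}f)$. The same formula gives $\mathbb E\Xi_j^2\le8\cdot4^{-j}B(k_j)\|\nu\|_2^2/\lambda$. Every $f$ in the supremum has $\mu_j(f)\ge0$, so
$$\langle\nu_{j-1},f\rangle\ge\langle\nu_j,f\rangle-\Xi_j .$$
Eventually $\nu_j=0$. Sum over $j$, and repeat for $-\nu$, to obtain (a).

For (b), split the measure into its mean, the $\Pi_{k_1}$ projection of its fluctuation, and the rest. The first two have mean squared $L^2$ norms at most $\lambda'^2$ and $\lambda\lambda'$, so (a) applies to them. The rest has mean squared dual norm at most $\lambda'B(k_1)$. ∎

We use two instances.

*On the torus.* Use Fourier projections and the squared norm $\mathcal J(f)+|\hat f_0|^2/\sum_{k\neq0}t_k^{-\alpha}$. This is at most $2\mathcal J(f)$ whenever $f$ has a zero. We may take $B(k)=2n(n/k)^{1/d}$ for $k\ge C_d$, and $B(k)=C_d'n^\alpha$ otherwise. The latter terms contribute $o(1)$ as $n\to\infty$. Thus
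$$\chi_\lambda\lesssim\sqrt{n/\lambda}\qquad(\varepsilon n\le\lambda\le n).\tag{4}$$

*On $\Omega$.* With constants now depending on $d$, the Gagliardo–Nirenberg inequality gives $|f(x)|^2\le Ct^{-1/\alpha}(\|f\|_2^2+t\|f\|_{\mathcal H}^2)$ for all $t>0$. Projecting onto kernel eigenvalues above $t$ yields $B(k)=C'k^{-1/d}$. Split the sample into independent halves. Apply (b) to each class in each half, with the other half supplying the constraints. At fixed $d$, uniformly over interpolating $f$,
$$N^{-1}\sum_i|f(x_i)|=O_P(N^{-\alpha/2})\,\|f\|_{\mathcal H}.\tag{5}$$

## C The Homogeneous Problem

On $\mathbb T$, class $y$ has a Poisson process of *main* points with intensity $\kappa_yn$. It also has a Poisson process of *spare* points, with intensity between $\varepsilon n$ and $2\varepsilon n$. All four processes are independent. We use the normalization $c_1=1$ of Lemma 1.

For a Poisson process $X$ of intensity $\lambda$, let $\nabla_p$ denote the change caused by adding a point $p$. We use the Mecke formula and the following inequalities [19]:
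$$\operatorname{Var}H\le\mathbb E\int|\nabla_pH|^2d\lambda,\tag{6}$$
$$\mathbb E\Big|\sum_{p\in X}H(p,X\setminus p)-\int H(p,X)\,d\lambda\Big|^2\le\mathbb E\int|H|^2d\lambda+\mathbb E\iint|\nabla_{p'}H(p,X)|^2d\lambda^2.\tag{7}$$
Also, a compensated Poisson sum of a function $h$ with $\int h^2d\lambda=1$ is within Wasserstein distance $\int|h|^3d\lambda$ of $\xi$ [20].

### C.1 An Explicit Near-Minimizer

Let $\Pi$ project onto the frequencies $\mathcal B=\{k:t_k\le T\}$. Define
$$w=\frac1n\sum_{k\in\mathcal B}\frac{e_k}{a+t_k},\qquad Z=\sum_{i\ \rm main}c_{y_i}w(\cdot-x_i),\qquad G=m+Z .$$
The field $Z$ is stationary and centered, with variance $nv\|w\|_2^2=s^2(1+O(1/T))$. Also $\|w\|_\infty=w(0)\lesssim(\log d)/d$.

Give each main point an independent standard normal mark $\xi_i$, and put
$$G_i=G(x_i)-c_{y_i}w(0)+\xi_i/T .$$
For spare points put $G_i=0$. At every point define
$$b_i=q_{y_i}(G_i),\qquad u_i=G_i+b_i .$$
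By (1), $u_i$ has the correct sign and $-b_i\in\partial\ell_{y_i}(u_i)$.

The marks serve only to smooth $q_y$. The function $\bar q(t)=\sum_y\kappa_y\mathbb Eq_y(t+\xi/T)$ satisfies $|\bar q^{(j)}|\lesssim T^{j-1}$ for $j=1,2,3$.

**Lemma 5.** *The quantities $n\|w\|_3^3$ and $n\|w\|_4^4$ are exponentially small. Moreover,*
$$\mathbb E\|\Pi(\bar q(G)+aZ)\|_2^2\lesssim T^{-2}.$$

*Proof.* Let $O_j=\#(\mathcal B\cap(\mathcal B-j))$. Call $j$ *near* if $|j|$ is less than half the radius of $\mathcal B$. There are $\lesssim2^{-d}\#\mathcal B$ near frequencies. For all other $j$, the intersection of the two balls gives $O_j\lesssim(15/16)^{d/2}\#\mathcal B$.

We have $\sum_jO_j=(\#\mathcal B)^2$, $\#\mathcal B\le nT$ and $\hat w_k\le\Lambda/n$. Hence $n\|w\|_4^4\le n(\Lambda/n)^4\sum_jO_j^2$ is exponentially small. Cauchy–Schwarz handles $n\|w\|_3^3$.

Consequently $Z(0)$ is exponentially close in Wasserstein distance to a Gaussian with the same variance. Its fourth moment is bounded, so the same holds in quadratic Wasserstein distance. Put $\bar a=-\mathbb E\bar q'(G(0))$. Compare first with this Gaussian. Then compare that Gaussian, with the mark added, to $\Gamma$, using total variation for the derivative. This gives
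$$|\bar a-a|+|\mathbb E\bar q(G(0))|\lesssim1/T .$$
It remains to bound the total variance of $\Pi(\bar q(G)+\bar aZ)$.

The field $\Theta=\bar q'(G)+\bar a$ is bounded and centered. Adding a point $(x',y)$ changes $\bar q(G)+\bar aZ$ by $c_y\Theta\,w(\cdot-x')+O(Tw(\cdot-x')^2)$. By (6) and Parseval's identity, the total variance is
$$\lesssim\frac{\Lambda^2}n\sum_jO_j\,\mathbb E|\hat\Theta_j|^2+nT^2\|w\|_4^4 .$$
The frequencies that are not near contribute an exponentially small amount, because $\sum_j|\hat\Theta_j|^2\lesssim1$. A second application of (6) gives
$$\mathbb E|\hat\Theta_j|^2\lesssim nT^2\max_k\hat w_k^2+nT^4\|w\|_2^4\le\Lambda^C/n .$$
So the near frequencies also contribute an exponentially small amount. ∎

Put $e=as^2d^{-1/3}$. Note that $e\ge1/\Lambda$.

**Lemma 6.** *There is a random function $u$ with $u(x_i)=u_i$ at all points, $\mathbb E\mathcal J(u)\lesssim1$ and $\mathbb E\|u-G\|_2^2\lesssim1/T$. Uniformly over all $D$ such that $u+D$ interpolates,*
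$$\frac1n\sum_ib_iD(x_i)-\mathcal J(u,D)\le O_P(1)\big(\sqrt{e\,\mathcal J(D)}+e\big).\tag{8}$$

*Proof.* **Fourier coefficients.** Let $\mu=n^{-1}\sum_{\rm main}b_i\delta_{x_i}$, and write
$$\hat\mu_k=\frac1n\sum_{\rm main}c_{y_i}e_{-k}(x_i)+\widehat{\bar q(G)}_k+\zeta_k .$$
The first term has second moment $v/n$. The last term is the compensated sum in (7) for $H=n^{-1}(q_y(G(x)+\xi/T)-c_y)e_{-k}(x)$.

The Gaussian Poincaré inequality gives $\sum_y\kappa_y\operatorname{Var}q_y(\Gamma)\le as^2$. By the normal approximation in Lemma 5, the first term of (7) is therefore $\lesssim as^2/n$. For the second term, use $|q_y(t+h)-q_y(t)|^2\le|h|\,|q_y(t+h)-q_y(t)|$ and average over the mark. This gives the bound $v\bar a\|w\|_2^2+O(T\|w\|_3^3)$. Hence
$$\mathbb E|\zeta_k|^2\lesssim as^2/n .$$

**High frequencies.** Put $K=\sum_{t_k>T}t_k^{-\alpha}e_k$ and $u^0=G+K*\mu$. Then
$$\|K\|_\infty=K(0)=n\big(1-O((\log d)/d)\big),\qquad\|K\|_2^2\lesssim n/T .$$
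The decomposition of $\hat\mu_k$ gives $\mathbb E\|K*\mu\|_2^2\lesssim1/T$ and $\mathbb E\mathcal J(u^0)\lesssim1$. Furthermore,
$$\mathcal J(u^0,D)=\mu(D)-\langle\varrho,D\rangle,$$
where $\varrho$ has frequencies in $\mathcal B$ and
$$\hat\varrho_k=(t_k-t_k^\alpha)\hat Z_k+\big(\bar q(G)+aZ\big)^\wedge_k+\zeta_k .$$
Let $\nu$ be the part of $\varrho$ with $t_k\le1/T$. Lemma 5 and the bound on $\zeta_k$ give
$$\mathbb E\|\nu\|_2^2\lesssim\frac1T,\qquad\mathbb E\sum_{t_k>1/T}\frac{|\hat\varrho_k|^2}{t_k^\alpha}\lesssim as^2\Big(\frac{\log^3d}{d^2}+\frac{\log d}d\Big)+\frac1T\lesssim e.\tag{9}$$

**Exact point values.** Let $u-u^0$ be the function of Lemma 3 with $\beta_i=u_i-u^0(x_i)$. To apply the Mecke formula, insert a main point $i$ of class $y$ at the origin. Every other main $b_j$ changes by at most $|c_yw(x_j)|$. With $\mu$ denoting the measure before insertion,
$$|\beta_i|\lesssim\frac{\log d}d\big(|b_i|+|c_y|\big)+\frac{|\xi_i|}T+|K*\mu(0)|+\frac1n\sum_{j\ne i\ \rm main}|K(x_j)w(x_j)| .$$
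By stationarity and Cauchy–Schwarz, the last three terms have second moments $\lesssim\Lambda/T$. Weighting the two classes by $\kappa_y$, the second moment of $|b_i|+|c_y|$ is $\lesssim v$. For spare points, $\mathbb E\beta_i^2\lesssim1$.

If a second point is inserted anywhere, the same estimates give $\mathbb E\beta_i^2\lesssim1$. The only new term is that point's own contribution to $K*\mu$, which is at most its $|b_j|$. Now
$$(\rho/\rho_i)^2\le16+4\sum_{j\ne i}\frac{\rho^2}{|x_i-x_j|^2}\mathbf 1\{|x_i-x_j|<\rho/2\},\qquad n\int_{|x|<\rho/2}\frac{\rho^2}{|x|^2}dx\lesssim2^{-d}.$$
Lemma 3 and the Mecke formula yield
$$\mathbb E\mathcal J(u-u^0)\lesssim\sqrt d\,\Big(v\frac{\log^2d}{d^2}+\varepsilon+\frac\Lambda T+2^{-d}\Big)\lesssim e.\tag{10}$$
They also show that $\mathbb E\|u-u^0\|_2^2$ is exponentially small.

**Conclusion.** Put $F=u+D$. The left side of (8) equals
$$\langle\varrho-\nu,D\rangle-\mathcal J(u-u^0,D)+\langle\nu,F\rangle-\langle\nu,u\rangle+\frac1n\sum_{\rm spare}b_i\big(F(x_i)-b_i\big).$$
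The first two terms are $O_P(\sqrt{e\mathcal J(D)})$ by (9) and (10). The fourth is $O_P(T^{-1/2})$.

The function $\nu$ is independent of the spare points. Lemma 4(a) and (4) thus bound the third term by $O_P((\varepsilon T)^{-1/2})\sqrt{\mathcal J(F)}$. Lemma 4(b), with the main points supplying the constraints, bounds the last term above by $O_P(\sqrt{\varepsilon\Lambda})\sqrt{\mathcal J(F)}$. Since $\mathcal J(F)\le2\mathcal J(u)+2\mathcal J(D)$, inequality (8) follows. ∎

### C.2 Low Frequencies Cannot Cancel the Noise

Put $\tau=ad^{-1/6}$, and let $V$ be the space of real functions with frequencies $t_k\le\tau$. Let $Y$ be the centered contribution of the minority points to $Z$.

**Lemma 7.** *Suppose $\kappa\to0$, and fix $t\in\mathbb R$.*

*(a) We have $\sup_{g\in V}\big|\,|\{g>0,\ Y>ts\}|-\Phi(-t)\,|\{g>0\}|\,\big|\to0$.*

*(b) Let $g\in V$ be random. If only $o_P(n)$ main majority points have both $G_i>m+ts$ and $g(x_i)>0$, then $|\{g>0\}|\to0$.*

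*Proof.* (a) Put $n_*=\min(\kappa n,an/d)$. By (3), $\dim V/n_*\lesssim d^{-1/6}\log d$.

Fix a large $L$. Generate the main minority points from a Poisson process $X^*$ of intensity $L\kappa n$, using independent Bernoulli$(1/L)$ selectors $\iota_i$. Let $W:\mathbb R^{X^*}\to L^2$ have columns $w(\cdot-x_i)$. Then
$$\mathbb E\|Y-W(\iota-1/L)\|_2^2\lesssim s^2/L,$$
$$\mathbb E\operatorname{tr}(W^*W)^2=L\kappa n\|w\|_2^4+(L\kappa n)^2\sum_k\hat w_k^4\lesssim L^2s^4/n_* .$$
Form $W'$ by deleting the singular values above $Ls/\sqrt{n_*}$. The deleted part has expected squared Hilbert–Schmidt norm $\lesssim s^2$. Hence $Y'=W'(\iota-1/L)$ satisfies $\mathbb E\|Y-Y'\|_2^2\lesssim s^2/L$.

Let $\psi$ be a fixed bounded ramp function. It is a difference of two convex Lipschitz functions. Talagrand's inequality for convex Lipschitz functions of bounded independent variables [21] applies given $X^*$. For each set $E$, it shows that $\int_E\psi(Y'/s)$ deviates from its conditional mean by more than $\gamma$ with probability at most $C\exp(-c_\psi\gamma^2n_*/L^2)$.

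The sets $\{g>0\}$ have VC dimension at most $\dim V$. They therefore admit a $\gamma$-net in volume of size $(C/\gamma)^{C\dim V}$. A union bound makes the concentration uniform over these sets.

Finally, given $X^*$, the value $W(\iota-1/L)(x)/s$ is a sum of independent variables. By Lemma 5, its conditional variance tends to $1-1/L$, and the sum of its third absolute moments tends to zero. The central limit theorem shows that the conditional mean above is $|E|\,\mathbb E\psi(\xi)$, up to an error that is uniform in $E$ and has expectation $O_\psi(L^{-1/2})+o(1)$. Let $L\to\infty$, and then let $\psi$ approach an indicator.

(b) By the Mecke formula, $G_i-m-Y(x_i)$ has mean square $o(s^2)$ at main majority points. So only $o_P(n)$ of them lie in $\{g>0,\ Y>(t+1)s\}$. Given the minority points, these sets have VC dimension at most $\dim V=o(n)$. By the uniform law of large numbers, the volume of this set tends to zero. Apply (a). ∎

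### C.3 The Local Result

**Proposition 1.** *Suppose $d\kappa\to\vartheta\in[0,\infty]$. Let $F=u+D$ interpolate, let $S\ge0$, and suppose that with probability tending to one*
$$\mathcal J(u,D)+\tfrac12\mathcal J(D)+S\le\frac1n\sum_ib_iD(x_i)+\varepsilon.\tag{11}$$

*(a) If $\vartheta<\infty$, then $|\{F>0\}|\le\Phi(z(\vartheta))+o_P(1)$.*

*(b) For the hard-margin loss with $\vartheta>0$, suppose also that $S\ge n^{-1}\sum(G_i)_+|D(x_i)|$, summed over main majority points. Then $(F-G)/s\to0$ in measure. If $\vartheta<\infty$, the distribution function of $(F-m)/s$ under Lebesgue measure converges uniformly to $\Phi$.*

*The conclusions are uniform over all such $D$.*

*Proof.* Lemma 6 and (11) give $\mathcal J(D)+S=O_P(e)$. Write $D=g+D'$, where $g$ is the projection onto $V$. Then $\|D'\|_2^2\le\tau^{-\alpha}\mathcal J(D)=o_P(s^2)$, so
$$\|F-G-g\|_2=o_P(s).\tag{12}$$
Symmetrization and contraction [21] give
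$$\mathbb E\sup_{h\perp V,\ \mathcal J(h)\le1}\frac1n\sum_{\rm main}|h(x_i)|\lesssim\tau^{-\alpha/2}+\Big(\frac1n\sum_{t_k>\tau}t_k^{-\alpha}\Big)^{1/2}\lesssim\tau^{-1/2}.$$
Therefore
$$\frac1n\sum_{\rm main}|D'(x_i)|=o_P(s).\tag{13}$$

(a) By (3), $\Psi(z_*)^2\le d\kappa(\Phi(z_*)+\kappa)$. Since $\kappa\to0$, this gives $\limsup z_*\le z(\vartheta)$. Fix $z_2>z_1>z(\vartheta)$, and choose a constant $t$ with
$$\mathbb E\big[(\xi+z_1)_+\mathbf 1\{\xi\le t\}\big]>\limsup\Psi(z_*).$$
Let $\psi(x)=-q_0(m+sx)/s\ge0$, so that $\mathbb E\psi(\xi)=\Psi(z_*)$. If $\psi(t)>t+z_1$, the Lipschitz property would give $\psi(x)\ge(x+z_1)_+$ for all $x\le t$. For large $d$ this contradicts the choice of $t$. Hence $\psi(t)\le t+z_1$.

The map $x\mapsto x+q_0(x)$ is nondecreasing. So every main majority point with $G_i>m+ts$ has $u_i\ge m-z_1s$. At such a point, $F(x_i)\le0$ implies
$$m+g(x_i)\le z_1s+|D'(x_i)| .$$
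By (13) and Lemma 7(b), $|\{m+g>z_2s\}|\to0$. Now use (12), the bound $\|Z-Y\|_2=o_P(s)$, and Lemma 7(a) with the constant function $1$. They give $|\{F>0\}|\le\Phi(z_2)+o_P(1)$. Let $z_2\downarrow z(\vartheta)$.

(b) Fix $\gamma>0$. Since $S=o_P(s^2)$, equation (13) shows that only $o_P(n)$ main majority points have both $G_i>s$ and $|g(x_i)|>\gamma s$.

If $\vartheta<\infty$, then $m/s$ is bounded by Lemma 2. Lemma 7(b), applied to $\pm g-\gamma s$, gives $|\{|g|>\gamma s\}|\to0$. If $\vartheta=\infty$, then $m/s\to\infty$, so $G_i>s$ at all but $o_P(n)$ of these points. The uniform law of large numbers gives the same conclusion directly. Equation (12), and Lemma 7(a) when $\vartheta<\infty$, finish the proof. ∎

## D Proofs of Theorems 1 and 2

**Local form of the kernels.** For the Laplace kernel, the inner product of $\mathcal H$ is a multiple of $\langle f,(c-\Delta)^{(d+1)/2}g\rangle$, with $c>0$.

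For the NTK, functions have the form $|\tilde x|\,g(\tilde x/|\tilde x|)$ with $\tilde x=(x,1)$. Here $g$ is an even function on $S^d$ plus a linear function, and the eigenvalues of even degree $k$ are asymptotic to $Ck^{-d-1}$ [18, Section 3.2]. Up to a compact form, the inner product is therefore a multiple of the form of $(1-\Delta_{S^d})^{(d+1)/2}$ on even functions.

In both cases we have a pseudodifferential operator whose principal symbol is $|B(x)\omega|^{d+1}$, for a smooth invertible matrix $B(x)$. The symbol calculus [23] and Rellich's theorem give two facts.

- **(K1)** Multiplication by a smooth compactly supported function is bounded between $\mathcal H$ and $H^{(d+1)/2}(\mathbb R^d)$ in both directions. On $\mathcal H$, it differs from its adjoint by a compact operator. The analogous statement holds for $\mathcal J$.
- **(K2)** Fix $x_0$ and $\gamma>0$. Let $Q$ be a sufficiently small cube about $x_0$, in linear coordinates that make the symbol at $x_0$ isotropic. Identify $Q$ with $\mathbb T$. On functions supported in a fixed compact subset of its interior, a multiple of $\langle\cdot,\cdot\rangle_{\mathcal H}$ equals $n^\alpha\mathcal J$, up to relative error $\gamma$ and a compact form.

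**Reduction to one cube.** Fix $d$ and a common continuity point $x_0$ of the densities. Take $Q\subset\Omega$ as in (K2) with $\gamma=\varepsilon^2$, so small that $p_y/p_y(x_0)\in[1-\varepsilon^2,1+\varepsilon^2]$ on $Q$. Define $n$ and $\kappa$ by
$$N|Q|\,\pi_yp_y(x_0)=(\kappa_y+3\varepsilon/2)\,n,\qquad y=0,1 .$$
By thinning, the sample in $Q$ splits into main and spare points as in Appendix C. Also $\kappa\sim\pi_1r(x_0)/\pi_0$ as $d\to\infty$.

Let $\langle\cdot,\cdot\rangle_N=c_Qn^{-\alpha}\langle\cdot,\cdot\rangle_{\mathcal H}$ be the multiple that approximates $\mathcal J$. After scaling the losses by a deterministic factor, $f=f_\ell$ minimizes
$$\tfrac12\|f\|_N^2+\frac1n\sum_i\ell_{y_i}(f(x_i)).$$
Normalize as in Lemma 1, and take $u$ from Lemma 6. In the next two steps, $d$ and $Q$ are fixed and $N\to\infty$.

**An a priori bound.** The bumps of Lemma 3, placed at all training points, give a function with values $q_{y_i}(0)$ and squared norm $\|\cdot\|_N^2=O_P(1)$. Compare $f$ with this function. The subgradient relation in (1), together with (5), gives $\|f\|_N^2\le O_P(1)(1+\|f\|_N)$. Hence $\|f\|_N=O_P(1)$.

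It follows that $N^{-\alpha/2}f$ is equicontinuous on $Q$, in probability. Both labels become dense in $Q$, so $N^{-\alpha/2}f\to0$ uniformly there. Lemma 6 gives $N^{-\alpha/2}u\to0$ in $L^2$. Thus the localized versions of these rescaled functions converge weakly to zero, and every compact term below is $o_P(1)$.

**The variational inequality.** Choose a cutoff $0\le\chi\le1$ supported inside $Q$ and equal to one on all but a fraction $1/d$ of it. Choose it so that $\sqrt\chi$ and $\sqrt{1-\chi}$ are smooth. Let $\tilde\chi$ be a second such cutoff, equal to one on the support of $\chi$. Put
$$U=\tilde\chi u,\qquad D=\chi(f-U).$$
Compare $f$ with $f-tD$ as $t\downarrow0$. Convexity of the losses gives
$$\langle f,D\rangle_N+S\le\frac1n\sum_ib_iD(x_i),\tag{14}$$
where
$$S=\frac1n\sum_i\chi(x_i)\big[\ell_{y_i}(f(x_i))-\ell_{y_i}(u_i)+b_i(f(x_i)-u_i)\big].$$
Every bracket is nonnegative because $-b_i\in\partial\ell_{y_i}(u_i)$.

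By (K1), smooth multipliers can be moved across the inner product at a cost of $o_P(1)$. Therefore
$$\langle f-U,D\rangle_N=\|D\|_N^2+\big\|\sqrt{\chi(1-\chi)}\,(f-U)\big\|_N^2+o_P(1).$$
In the same way, $\mathcal J(U,D)=\mathcal J(u,D)+o_P(1)$ and $\mathcal J(U)\le\mathcal J(u)+o_P(1)$. Applying (K2) yields
$$\langle f,D\rangle_N\ge\mathcal J(u,D)+\tfrac12\mathcal J(D)-\varepsilon^2\mathcal J(u)-o_P(1).$$
Since $\mathbb E\mathcal J(u)\lesssim1$, this and (14) imply (11) with limiting probability $1-O(\varepsilon)$.

The function $F=u+D=(1-\chi)u+\chi f$ interpolates, and it equals $f$ on all but a fraction $1/d$ of $Q$. So Proposition 1 describes $f$ on $Q$.

**Proof of Theorem 1.** By Proposition 1(a), the fraction of $Q$ on which $f_\ell>0$ is at most $\Phi(z(\theta r(x_0)))+o_P(1)$. The expected positive part of the error tends to zero uniformly over the cubes. Otherwise we could select a violating cube for infinitely many $d$, pass to a subsequence on which $r(x_0)$ converges, and contradict the proposition.

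For each $d$, Vitali's covering theorem gives finitely many disjoint cubes of this kind that carry all but $1/d$ of both class distributions. Summing over them and using Assumption 1 proves the first inequality.

The recall bound is the case $h(r)=r$. For the balanced error, take $h(r)=(r-1)_+$ and use
$$\mathcal E_{\rm bal}(f)=\tfrac12-\tfrac12\int(r-1)\mathbf 1\{f>0\}\,dP_0 .\qquad∎$$

**Proof of Theorem 2.** The function $f_\delta+\delta$ satisfies the hard-margin constraints, which do not involve $\delta$. Construct $u$ once, for the hard-margin loss. Repeat the localization with $U=\tilde\chi(u-\delta)$, rescaling $\delta$ together with the scores. The rescaled $\delta$ is bounded, because Lemma 1 gives $1=q_1(0)\lesssim c_1$.

Comparison with bumps gives the a priori bound simultaneously for all $\delta$. The form $\mathcal J$ ignores constants, so (11) also holds simultaneously for all $\delta$. Now $F=f_\delta+\delta$ wherever $\chi=1$. Each main majority point contributes $(G_i)_+|D(x_i)|/n$ to $S$, so both parts of Proposition 1 apply.

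Return to the original scale of the scores.

- If $\theta=0$, Proposition 1(a) shows that $F>0$ on a vanishing fraction of $Q$. The same then holds for $f_\delta>0$.
- If $0<\theta<\infty$, put $\vartheta=\theta r(x_0)$. Proposition 1(b) and Lemma 2 show that $d\cdot F$ has the limiting law $\sigma(\vartheta)(z(\vartheta)+\xi)$ on $Q$. The fraction on which $F>\delta$ is thus $\Phi(z(\vartheta)-d\delta/\sigma(\vartheta))+o_P(1)$, uniformly in $\delta$.
- If $\theta=\infty$, the same two results give $F/\eta\to1$ in measure on $Q$, because $\eta\sim\kappa/(1+\kappa)$ there.

Summing over cubes as in the proof of Theorem 1 proves all three statements. ∎
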